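# The optimal conversion from metric privacy to differential privacy for isotropic mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric private mechanisms are used in machine learning with values of $\epsilon$ in the hundreds, for which the definition appears to promise nothing. Biswas et al. computed the Rényi differential privacy (RDP) of one of them, the von Mises-Fisher (VMF) mechanism, and found that it improves with the dimension. We ask how much of this guarantee follows from metric privacy and symmetry alone, and we give the exact answer. On spheres and Euclidean spaces of dimension at least two, every isotropic $\epsilon$-metric private mechanism protects every pair of secrets at least as well as the Laplace mechanism of that space. On the sphere, a random rotation makes any mechanism isotropic. This yields the optimal conversions to approximate DP and RDP, the latter in closed form on the sphere, and a sharp exchange rate with Gaussian noise. The proof rests on a new inequality for log-Lipschitz densities, which we derive from an elliptic maximum principle.

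**Index Terms:** metric privacy, Rényi differential privacy, Laplace mechanism, von Mises-Fisher mechanism, privacy profiles

## I. Introduction

Metric privacy [1] requires the output distributions of two secrets at distance $t$ to agree up to a factor $e^{\epsilon t}$. Its parameter is hard to compare with those of differential privacy (DP). On the unit sphere, $\epsilon=75$ only bounds the likelihood ratio of two antipodal secrets by $e^{75\pi}$.

Biswas et al. [2] address this difficulty by converting to RDP. They do so for the VMF mechanism on $\mathbb S^{p-1}$, using an explicit formula in Bessel functions, and show that the resulting guarantee improves as $p$ grows. Their calculation depends on the VMF density. It says nothing about a mechanism that uses a different noise shape, or that projects or quantises the gradient before adding noise.

This leads to our question: *what differential privacy is guaranteed by $\epsilon$-metric privacy itself, for a mechanism that has no preferred direction?*

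Some symmetry is needed for the dimension to help. Fix a point $o$ of the sphere, and release $d(o,x)$ plus scalar Laplace noise of scale $1/\epsilon$. This mechanism is $\epsilon$-metric private. Under the secret $o$, its likelihood ratio against $-o$ equals $e^{\pi\epsilon}$ with probability $1/2$. Its Rényi divergence of order $\alpha$ is therefore at least
$$\pi\epsilon-\frac{\log 2}{\alpha-1} \tag{1}$$
in every dimension.

We impose only that equally distant pairs of secrets are equally well protected, and we call such mechanisms *isotropic*. Their output space is arbitrary, and their noise need not be additive or unimodal. We show that this class has a single worst member, the same for all distances and all privacy levels.

**Key contributions:**

1. We prove that the Laplace mechanism has the largest privacy profile among isotropic $\epsilon$-metric private mechanisms (Theorem 1). The result is exact in every dimension $m\ge2$, on both $\mathbb S^m$ and $\mathbb R^m$.
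2. We derive it from a sharp two-point inequality for log-Lipschitz densities (Theorem 2). On the sphere we also determine the cases of equality.
3. We give the optimal conversion to RDP on $\mathbb S^{p-1}$ in closed form (Theorem 3). It is at most $2\alpha\epsilon^2/(p-1)$ at order $\alpha$. We also find the largest Gaussian noise level whose guarantee is implied (Theorem 4).
4. We show that, for large $p$ and $\alpha\epsilon\ll p$, the VMF guarantee of [2] is nearly the weakest that an isotropic mechanism can have (Proposition 2).

## II. Related Work

*Converting between privacy notions.* Kairouz, Oh and Viswanath [3] showed that a form of randomised response is the worst case for $(\epsilon,\delta)$-DP. Optimal conversions are known from RDP to approximate DP [4] and to $f$-DP [5], and from zero-concentrated to Gaussian DP [6]. These results treat one pair of distributions at a time, so they cannot detect the dimension of the secret space. Our theorem plays the role of [3] for isotropic metric privacy, and it uses the constraints on all pairs together.

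*Analyses of particular mechanisms.* The closest work is [2], which treats the VMF mechanism of Weggenmann and Kerschbaum [7]. Joseph, Kulesza and Yu [8] compute $(\epsilon,\delta)$ guarantees for the Euclidean Laplace mechanism, and Wei, Bienstock and Polychroniadou [9] extend this to a family of spherically symmetric noises. Dong, Su and Zhang [10] prove that certain high-dimensional log-concave noises have approximately Gaussian privacy. Our bound is not asymptotic and assumes no form for the noise. It shows that the guarantees computed in [8] hold for every isotropic metric private mechanism on $\mathbb R^m$.

*Optimality of the Laplace mechanism.* Fernandes, McIver and Morgan [11] prove that the Laplace mechanism on an interval is optimal for a broad class of losses, extending a discrete result of Ghosh, Roughgarden and Sundararajan [12]. Such universal optimality generally fails beyond one-dimensional settings [13]. Koufogiannis, Han and Pappas [14] prove optimality for mean-squared error, including in higher dimension. Our work concerns all tests between two secrets, for which we find that optimality survives under isotropy.

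*Techniques.* Symmetrisation by a random rotation is standard; see [9], [15]. Applying a maximum principle to a function of two points is a well-known method, used for example by Andrews and Clutterbuck [16]. Here we apply it to an average over pairs, as a function of the distance and the privacy level. Classical rearrangement [17] does not give our inequality: symmetrising a density makes it harder to distinguish from its nearby translates, whereas we need to show that a symmetric density is the easiest to distinguish.

## III. The Privacy Model

*1) Notation.* The space of secrets $\mathcal X$ is either the sphere $\mathbb S^m\subset\mathbb R^p$, where $p=m+1$, or $\mathbb R^m$. Throughout, $m\geq2$ and $\epsilon>0$. We treat the two cases together as follows.

| | $\mathbb S^m$ | $\mathbb R^m$ |
|---|---|---|
| distance $d$ | angular | Euclidean |
| measure $dx$ | uniform probability | Lebesgue |
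| diameter $t_{\max}$ | $\pi$ | $\infty$ |
| $\operatorname{sn}t$ | $\sin t$ | $t$ |
| geodesic $x_t$ | $x\cos t+\omega\sin t$ | $x+t\omega$ |

Here $\omega$ is a uniformly random unit tangent vector at $x$. We write
$$\langle H\rangle=\int_{\mathcal X}\mathbb E_\omega[H]\,dx .$$
For each $t$, the *reversal* $(x,\omega)\mapsto(x_t,-\dot x_t)$ preserves this integral and exchanges $x$ and $x_t$.

*2) Privacy notions.* A mechanism $\mathcal M$ assigns to each secret a distribution on a standard Borel space.

**Definition 1 (Metric privacy [1]).** $\mathcal M$ is $\epsilon$-metric private if $\mathcal M(x)(S)\le e^{\epsilon d(x,x')}\mathcal M(x')(S)$ for all $x,x'$ and all measurable $S$.

**Definition 2 (Privacy profile and isotropy).** For $\xi\in\mathbb R$, let
$$\delta_{\mathcal M}(x,x';\xi)=\sup_S\big\{\mathcal M(x)(S)-e^{\xi}\mathcal M(x')(S)\big\}.$$
This is the least $\delta$ for which the ordered pair $(x,x')$ satisfies the $(\xi,\delta)$-DP inequality. We call $\mathcal M$ *isotropic* if its profile depends on $(x,x')$ only through $d(x,x')$.

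On the sphere, isotropy can always be arranged. If $Q$ is a uniformly random rotation, then $x\mapsto(Q,\mathcal M(Qx))$ is isotropic and is $\epsilon$-metric private whenever $\mathcal M$ is. Its profile at distance $t$ is $\langle\delta_{\mathcal M}(x,x_t;\xi)\rangle$. The rotation is part of the output, so it need not be kept secret. If $\mathcal M$ outputs an estimate of $x$, undoing the rotation gives an estimate whose expected angular error at every secret equals the average error of $\mathcal M$.

*3) Mechanisms.* The VMF mechanism has density proportional to $e^{\kappa x^Ty}$ on the sphere. It is isotropic and $\kappa$-metric private [7].

**Definition 3 (Laplace mechanism).** On input $x$, the mechanism $\mathcal L_\epsilon$ outputs $y\in\mathcal X$ with density
$$\ell_x(y)=e^{-\epsilon d(x,y)}/Z,$$
where $Z$ is the normalising constant. We denote its profile at distance $t$ by $\delta^*_\epsilon(t;\xi)$.

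This mechanism is isotropic and $\epsilon$-metric private. It is called the Purkayastha mechanism on the sphere [7] and the $\ell_2$ mechanism on $\mathbb R^m$ [8].

## IV. The Worst Isotropic Mechanism

### A. The comparison theorem

**Theorem 1 (Optimal conversion).** Let $\mathcal M$ be isotropic and $\epsilon$-metric private. Then for all $x,x'\in\mathcal X$ and $\xi\in\mathbb R$,
$$\delta_{\mathcal M}(x,x';\xi)\le\delta^*_\epsilon\big(d(x,x');\xi\big).$$
On the sphere, every $\epsilon$-metric private mechanism, isotropic or not, satisfies $\langle\delta_{\mathcal M}(x,x_t;\xi)\rangle\le\delta_\epsilon^*(t;\xi)$ for $0\le t\le\pi$.

The bound is attained by $\mathcal L_\epsilon$. The proofs for this section are in Appendix A.

By Blackwell's theorem [18] (see also [19]), one pair of distributions has a profile at most that of another, for all real $\xi$, exactly when it is the image of the other under a Markov kernel. Hence, for each $x,x'$, the pair $(\mathcal M(x),\mathcal M(x'))$ is a post-processing of $(\mathcal L_\epsilon(x),\mathcal L_\epsilon(x'))$. In particular, $\mathcal L_\epsilon$ has the largest Rényi divergence of every order.

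Theorem 1 follows by applying the next inequality to the likelihood function of each output.

**Theorem 2 (Two-point inequality).** Let $f$ be a probability density on $\mathcal X$ such that $\log f$ is $\epsilon$-Lipschitz. Then for every distance $t$ in $\mathcal X$ and every $\xi\in\mathbb R$,
$$\big\langle (f(x)-e^\xi f(x_t))_+\big\rangle\le\delta^*_\epsilon(t;\xi). \tag{2}$$
Equality holds if $f=\ell_o$ for some $o\in\mathcal X$. On the sphere, equality for a single $(t,\xi)$ with $0<t<\pi$ and $|\xi|<\epsilon t$ forces $f$ to have this form.

### B. Overview of the proof

Write $f=e^{-\epsilon\phi}$, so that $\phi$ is 1-Lipschitz, and put $h=\epsilon/2$. Define the *overlap*
$$G(t,\eta)=\big\langle\min\{e^{-h\eta}f(x),\,e^{h\eta}f(x_t)\}\big\rangle ,$$
and let $G^*$ be the overlap of $\ell_o$. When $\xi=\epsilon\eta$, the left side of (2) equals $1-e^{h\eta}G(t,\eta)$. We therefore need to show that $G\ge G^*$.

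If $|\eta|\ge t$, the Lipschitz condition decides the minimum, and $G=G^*=e^{-h|\eta|}$. In the coordinates
$$u=\frac{t+\eta}2,\qquad v=\frac{t-\eta}2,$$
the remaining region is $\Omega=\{u>0,\ v>0,\ u+v<t_{\max}\}$. On $\Omega$, set $\lambda=\operatorname{sn}u/\operatorname{sn}v$ and
$$\mathcal A=\lambda(\partial_u^2-h^2)+\lambda^{-1}(\partial_v^2-h^2)-\frac{m-1}{\operatorname{sn}t}(\partial_u+\partial_v).$$

**Lemma 1.** In the sense of distributions on $\Omega$, we have $\mathcal AG\le0$ and $\mathcal AG^*=0$.

Each of the three terms of $\mathcal AG$ turns out to be an average of an expression in the gradients of $\phi$ at $x$ and $x_t$. The sign then comes from the arithmetic-geometric mean inequality, which would allow any weight $\lambda>0$. For the Laplace density, the weight giving equality is determined by the triangle $o,x,x_t$. It depends on that triangle only through $t$ and the difference of the other two sides, so one operator serves all positions of $o$.

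The operator $\mathcal A$ is elliptic and has a negative zeroth-order coefficient. The maximum principle then gives $G\ge G^*$.

### C. Scope of the comparison

Letting $\epsilon\to0$ gives a two-point form of concentration on the sphere.

**Corollary 1.** For every 1-Lipschitz $\phi:\mathbb S^m\to\mathbb R$, convex $\Psi:\mathbb R\to\mathbb R$ and $t\in[0,\pi]$,
$$\big\langle\Psi(\phi(x_t)-\phi(x))\big\rangle\le\big\langle\Psi(d(o,x_t)-d(o,x))\big\rangle .$$

One might expect Theorem 1 to come from a single post-processing valid for all secrets, that is, from a refinement. It does not.

**Proposition 1.** On $\mathbb S^m$ there is an isotropic $\epsilon$-metric private mechanism that is not a post-processing of $\mathcal L_\epsilon$, even after restriction to a suitable set of four secrets.

## V. Guarantees for Isotropic Mechanisms

The proofs for this section are in Appendix B.

### A. Rényi differential privacy

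As in [2], we regard any two points of the sphere as adjacent. This is appropriate for normalised gradients, since one record can reverse the direction of an average. A mechanism then satisfies $(\alpha,\tau)$-RDP [20] if, for all $x,x'$,
$$\frac1{\alpha-1}\log\mathbb E_{\mathcal M(x')}\left[\left(\frac{d\mathcal M(x)}{d\mathcal M(x')}\right)^{\alpha}\right]\le\tau .$$

**Theorem 3 (Optimal RDP conversion).** Let $p\ge3$ and $\alpha>1$. Every isotropic $\epsilon$-metric private mechanism on $\mathbb S^{p-1}$ satisfies $(\alpha,\tau^*_\alpha)$-RDP, where
$$\tau^*_\alpha=\frac1{\alpha-1}\sum_{k=0}^\infty\log\left(1+\frac{4\alpha(\alpha-1)\epsilon^2}{(p+2k)^2+\epsilon^2}\right).$$
No smaller value is valid for the whole class. Moreover,
$$\sup_{\alpha>1}\frac{\tau_\alpha^*}{\alpha}=\sum_{k=0}^\infty\frac{4\epsilon^2}{(p+2k)^2+\epsilon^2}\le\frac{2\epsilon^2}{p-1}. \tag{3}$$

The series in (3) is thus the optimal zero-concentrated DP parameter. Each term of $\tau_\alpha^*$ increases with $\epsilon$ and decreases with $p$, matching the monotonicity found for VMF in [2]. Any subsampling or composition theorem stated in terms of RDP can now be applied to the whole class.

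### B. Comparison with Gaussian noise

Let $\chi_m=\sqrt2\,\Gamma(\frac{m+1}2)/\Gamma(\frac m2)$ be the expected norm of a standard Gaussian vector in $\mathbb R^m$. It satisfies $\chi_m\sim\sqrt m$.

**Theorem 4 (Exchange rate).** Let $\mathcal M$ be isotropic and $\epsilon$-metric private, and set
$$\sigma=\chi_m/\epsilon .$$
At every distance $t$, the profile of $\mathcal M$ is at most that of the pair $\mathcal N(0,\sigma^2),\ \mathcal N(t,\sigma^2)$. No larger $\sigma$ works for the whole class.

On $\mathbb R^m$, every such mechanism therefore inherits all the $(\xi,\delta)$-DP and RDP guarantees of the Gaussian mechanism with standard deviation $\chi_m/\epsilon$.

### C. Comparison with the VMF mechanism

Let $\nu=p/2-1$, and let $I_\nu$ be the modified Bessel function of the first kind. The Rényi divergence between antipodal VMF distributions with $\kappa=\epsilon$ is [2, Proposition 1]
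$$\tau_\alpha^V=\frac1{\alpha-1}\log\frac{I_\nu((2\alpha-1)\epsilon)}{(2\alpha-1)^\nu I_\nu(\epsilon)} .$$

**Proposition 2.** For $p\geq3$ and $\alpha>1$,
$$\frac{2\alpha\epsilon^2}{p+(2\alpha-1)^2\epsilon^2/p}\le\tau_\alpha^V\le\tau_\alpha^*\le\frac{2\alpha\epsilon^2}{p-1}.$$

Table I evaluates these bounds and (1) for the model size used in [2]. In this range, the guarantee of the VMF mechanism is almost entirely explained by its isotropy.

| $\epsilon$ | VMF, at least | Any isotropic mechanism, at most | Example of Section I, at least |
|---|---|---|---|
| 25 | 0.1824 | 0.1825 | 77 |
| 75 | 1.641 | 1.643 | 234 |
| 150 | 6.562 | 6.570 | 470 |
| 300 | 26.16 | 26.28 | 941 |

*Table I. RDP of order 2 for a single release, with $p=13{,}700$.*

### D. Bayes' capacity

The second measure used in [2] is the Bayes' capacity $\int\max_xf_y(x)\,\mu(dy)$, where $f_y(x)$ is the density of $\mathcal M(x)$ at $y$ with respect to $\mu$. We take the version of this density constructed in Appendix A-C. On the sphere, metric privacy gives $\int f_y(x)\,dx\ge Z\max_xf_y(x)$. The capacity is therefore at most $1/Z$, with equality for $\mathcal L_\epsilon$. This is the continuous form of a known bound [21]. Together with Theorem 3, it shows that one isotropic mechanism is the worst for both measures.

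## VI. Conclusions

We determined the differential privacy implied by metric privacy for isotropic mechanisms on spheres and Euclidean spaces: it is exactly that of the Laplace mechanism. In dimension $m$, the parameter $\epsilon$ guarantees the pairwise protection of Gaussian noise of standard deviation about $\sqrt m/\epsilon$. This explains why large values of $\epsilon$ can be meaningful in high dimension. It also allows a new mechanism on the sphere to be certified by checking metric privacy and rotating its input at random.

The comparison concerns two secrets at a time. By Proposition 1, it does not extend to arbitrary attacks involving several secrets.

## Appendix A. Proofs omitted from Section IV

### A. Proof of Lemma 1

Set
$$\Delta=\phi(x_t)-\phi(x),\qquad W=\sqrt{f(x)f(x_t)}.$$
Then $|\Delta|\le t$, $f(x)=We^{h\Delta}$ and $f(x_t)=We^{-h\Delta}$. Hence
$$G(t,\eta)=\langle We^{-h|\Delta-\eta|}\rangle .$$
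The logarithm of the integrand is Lipschitz in $(t,\eta)$, and $W\le e^{ht}f(x)$. So $G$ is locally Lipschitz, up to and including the boundary of $\Omega$.

By Rademacher's theorem and reversal, for each $t$ the function $\phi$ is differentiable at both $x$ and $x_t$ for almost every $(x,\omega)$. Let $P$ be the orthogonal projection onto $\{x,\omega\}^\perp$ in the spherical case, and onto $\omega^\perp$ in the Euclidean case. Define
$$a=-\omega\cdot\nabla\phi(x),\qquad b=\dot x_t\cdot\nabla\phi(x_t),\qquad c=P\nabla\phi(x)\cdot P\nabla\phi(x_t).$$
Reversal exchanges $a$ and $b$. Since $\|\nabla\phi\|\le1$,
$$|a|\le 1,\qquad |b|\le1,\qquad c\le\sqrt{(1-a^2)(1-b^2)}. \tag{4}$$

For a bounded function $w(t,x,\omega)$, let $[w]$ be the distribution on $(0,t_{\max})\times\mathbb R$ that acts on a test function $\psi(t,\eta)$ by
$$[w](\psi)=\epsilon\int\big\langle\psi(t,\Delta)\,W\,w\big\rangle\,dt .$$
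It is non-negative if $w\ge0$.

*Step 1: five identities.* We claim that
$$
\begin{aligned}
(h^2-\partial_\eta^2)G&=[1], & (h+\partial_\eta)G_t&=-[a], & (h-\partial_\eta)G_t&=-[b],\\
G_{tt}&=[ab], & \frac{m-1}{\operatorname{sn}t}\,G_t&=-[c].
\end{aligned}\tag{5}
$$

Let $\zeta$ be a smooth, compactly supported probability density on $\mathbb R$, and put $k=\zeta*e^{-h|\cdot|}$. Then $h^2k-k''=\epsilon\zeta$. The function
$$F(r,s,\eta)=e^{-h(r+s)}k(s-r-\eta)$$
satisfies
$$F_r=-(h-\partial_\eta)F,\qquad F_s=-(h+\partial_\eta)F,$$
$$F_{rs}=(h^2-\partial_\eta^2)F=\epsilon e^{-h(r+s)}\zeta(s-r-\eta).$$
We evaluate $F$ and its derivatives at $(\phi(x),\phi(x_t),\eta)$ and write $\widetilde G=\langle F\rangle$. Each of these functions is bounded by a constant times $W$, which justifies differentiating under the integral. In particular,
$$(h^2-\partial_\eta^2)\widetilde G=\langle F_{rs}\rangle .$$

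Differentiating in $t$ gives $\widetilde G_t=\langle F_sb\rangle$. By reversal, we also have $\widetilde G=\langle F(\phi(x_t),\phi(x),\eta)\rangle$. Differentiating this expression and reversing again gives $\widetilde G_t=\langle F_ra\rangle$. Therefore
$$(h+\partial_\eta)\widetilde G_t=-\langle F_{rs}a\rangle,\qquad(h-\partial_\eta)\widetilde G_t=-\langle F_{rs}b\rangle .$$
The quantity $a$ does not depend on $t$. So $\langle F_ra\rangle$ is locally Lipschitz in $t$, and
$$\widetilde G_{tt}=\langle F_{rs}ab\rangle .$$

For the last identity, fix $x$ and $t$ and put $g=\nabla\phi(x)$. On the unit tangent sphere at $x$, the function $g\cdot\omega$ has gradient $Pg$ and Laplacian $-(m-1)g\cdot\omega$. Integration by parts gives, for every Lipschitz function $H$ on that sphere,
$$(m-1)\,\mathbb E_\omega[(g\cdot\omega)H]=\mathbb E_\omega[Pg\cdot\nabla_\omega H].$$
Take $H=F_r$, for which $\nabla_\omega H=(\operatorname{sn}t)F_{rs}\,P\nabla\phi(x_t)$ almost everywhere. Integrating over $x$ yields
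$$(m-1)\widetilde G_t=-(\operatorname{sn}t)\langle F_{rs}c\rangle .$$

Now let the support of $\zeta$ shrink to $\{0\}$. Then $\widetilde G\to G$ locally uniformly, and $\langle F_{rs}w\rangle\to[w]$ in distributions for every bounded $w$. This proves (5).

*Step 2: the inequality.* Since $\partial_u=\partial_t+\partial_\eta$ and $\partial_v=\partial_t-\partial_\eta$, the identities (5) give
$$(h^2-\partial_u^2)G=[(1+a)(1-b)],\qquad(h^2-\partial_v^2)G=[(1-a)(1+b)].$$
Also $\partial_u+\partial_v=2\partial_t$. Thus, on $\Omega$,
$$\mathcal AG=-\big[\lambda(1+a)(1-b)+\lambda^{-1}(1-a)(1+b)-2c\big], \tag{6}$$
where $\lambda$ inside the bracket is evaluated at $\eta=\Delta$. The first two terms in the bracket are non-negative and have product $(1-a^2)(1-b^2)$. By the arithmetic-geometric mean inequality and (4), their sum is at least $2c$. Hence $\mathcal AG\le0$.

*Step 3: the Laplace density.* Suppose that $\phi=d(o,\cdot)+\text{const}$. Since $m\ge2$, for $0<t<t_{\max}$ the triangle $o,x,x_t$ is non-degenerate for almost every $(x,\omega)$. Put $r=d(o,x)$ and $s=d(o,x_t)$.

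Both gradients of $\phi$ are unit vectors. Their projections under $P$ are positive multiples of one vector, namely $-Po$ on the sphere and $P(x-o)$ in $\mathbb R^m$. So the bound on $c$ in (4) is an equality.

The numbers $a$ and $b$ are the cosines of the interior angles at $x$ and $x_t$. At $\eta=\Delta=s-r$ we have $u=(t+s-r)/2$ and $v=(t+r-s)/2$. The spherical law of cosines, $\cos s=\cos r\cos t+a\sin r\sin t$, gives
$$(1-a)\operatorname{sn}r\operatorname{sn}t=2\operatorname{sn}\tfrac{r+s-t}2\,\operatorname{sn}u,$$
$$(1+a)\operatorname{sn}r\operatorname{sn}t=2\operatorname{sn}\tfrac{r+s+t}2\,\operatorname{sn}v.$$
In $\mathbb R^m$ the same formulas follow from $s^2=r^2+t^2-2art$. Exchanging the two vertices exchanges $u$ and $v$. With $K=\operatorname{sn}\frac{r+s-t}2\big/\operatorname{sn}\frac{r+s+t}2$, we obtain
$$\frac{1-a}{1+a}=K\lambda,\qquad\frac{1-b}{1+b}=K\lambda^{-1}.$$
The first two terms in the bracket of (6) are therefore equal, and their sum is $2c$. Hence $\mathcal AG^*=0$. ∎

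### B. Proof of Theorem 2

We use the following form of the maximum principle [22, Theorems 8.1 and 8.19].

> Let $U$ be a bounded connected open set. Let $\mathcal A$ be a uniformly elliptic linear operator with coefficients smooth on $\overline U$ and non-positive zeroth-order coefficient. If $H$ is Lipschitz on $\overline U$ and $\mathcal AH\le0$ in distributions, then $H\ge\min\{0,\min_{\partial U}H\}$. If moreover $H\ge0$ and $H$ vanishes at a point of $U$, then $H\equiv0$.

*Equality for $\ell_o$.* On the sphere, the left side of (2) for $f=\ell_o$ does not depend on $o$. Averaging over $o$ and using $\ell_o(x)=\ell_x(o)$ shows that it equals $\delta^*_\epsilon(t;\xi)$. In $\mathbb R^m$ the same holds for each fixed $\omega$, because $\ell_o(x+t\omega)=\ell_{o-t\omega}(x)$.

It remains to prove that $D=G-G^*$ is non-negative. The function $D$ is continuous, satisfies $|D|\le1$, and vanishes where $|\eta|\ge t$. By Lemma 1, $\mathcal AD\le0$ on $\Omega$. Suppose that $D(z_0)=-3\beta<0$ for some $z_0\in\Omega$. We use the triangles
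$$U=\{u>\theta,\ v>\theta,\ u+v<T\},\qquad\theta>0,\quad T<t_{\max},$$
always chosen to contain $z_0$. On each of them, $\mathcal A$ meets the hypotheses above.

*Euclidean case.* We have
$$G^*(t,\eta)\le\big\langle\sqrt{\ell_o(x)\ell_o(x_t)}\big\rangle .$$
The right side tends to zero as $t\to\infty$, by dominated convergence. Choose $T$ so that $D\ge-\beta$ on $t=T$. By uniform continuity, choose $\theta$ so that $D\ge-\beta$ on the other two sides of $U$. The maximum principle gives $D(z_0)\ge-\beta$, a contradiction.

*Spherical case.* By uniform continuity, choose $\theta$ so that $D\ge-\beta$ at all points of $\overline\Omega$ with $\min\{u,v\}=\theta$. To handle the side near $t=\pi$, define
$$B=\log\frac{\sin u\,\sin v}{\sin^2\theta\,\sin t}.$$
Where $u,v\ge\theta$ and $t<\pi$, both $u$ and $v$ lie in $[\theta,\pi-\theta]$, so $B\ge-\log\sin t\ge0$. Direct differentiation gives
$$B_u=\frac{\lambda^{-1}}{\sin t},\qquad B_v=\frac{\lambda}{\sin t},$$
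$$B_{uu}=\frac1{\sin^2t}-\frac1{\sin^2u},\qquad B_{vv}=\frac1{\sin^2t}-\frac1{\sin^2v}.$$
Since $m\ge2$, it follows that
$$\mathcal AB=-(\lambda+\lambda^{-1})\left(\frac{m-2}{\sin^2t}+h^2B\right)-\frac2{\sin u\sin v}\le0 .$$
Choose $\gamma>0$ with $\gamma B(z_0)\le\beta$. Then choose $T$ so close to $\pi$ that $-\gamma\log\sin T\ge1$. The function $D+\gamma B$ is at least $-\beta$ on $\partial U$, and hence on $U$. Its value at $z_0$ is at most $-2\beta$, a contradiction.

Thus $D\ge0$ on $\Omega$, and by continuity on its closure. This proves (2).

*Cases of equality on the sphere.* If $D$ vanishes at a point of $\Omega$, the second part of the maximum principle gives $D\equiv0$ on $\Omega$, and hence also at $t=\pi$. For every $\eta<\pi$ we have $\delta^*_\epsilon(\pi;\epsilon\eta)>0$, so some $x$ satisfies $\phi(-x)-\phi(x)>\eta$. By compactness there is a point $o$ with $\phi(-o)-\phi(o)=\pi$. For every $y$,
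$$\phi(o)+d(o,y)\ge\phi(y)\ge\phi(-o)-d(-o,y)=\phi(o)+d(o,y).$$
Hence $f=\ell_o$. ∎

### C. Proof of Theorem 1

Fix $o\in\mathcal X$ and let $\mu=\mathcal M(o)$. All the distributions $\mathcal M(x)$ are equivalent to $\mu$. Choose densities $y\mapsto f_y(x)$ for $x$ in a countable dense set. Outside a $\mu$-null set of outputs $y$, the function $\log f_y$ is $\epsilon$-Lipschitz on that set, and so it extends to an $\epsilon$-Lipschitz function on $\mathcal X$. By dominated convergence, the extension gives a density of $\mathcal M(x)$ for every $x$. Thus
$$\delta_{\mathcal M}(x,x';\xi)=\int\big(f_y(x)-e^\xi f_y(x')\big)_+\,\mu(dy).$$

On the sphere, apply Theorem 2 to each $f_y$ after normalising it. Tonelli's theorem gives
$$\langle\delta_{\mathcal M}(x,x_t;\xi)\rangle\le\delta^*_\epsilon(t;\xi)\iint f_y(x)\,dx\,\mu(dy)=\delta^*_\epsilon(t;\xi).$$
If $\mathcal M$ is isotropic, the integrand on the left is constant.

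In $\mathbb R^m$, the function $f_y$ need not be integrable. Let $w$ be the probability density proportional to $e^{-\gamma\|x\|}$, with $\gamma>0$, and put $g_y=wf_y$. Then $\log g_y$ is $(\epsilon+\gamma)$-Lipschitz and $\iint g_y\,dx\,\mu(dy)=1$. Since $e^{-\gamma t}w(x_t)\le w(x)$,
$$w(x)\big(f_y(x)-e^\xi f_y(x_t)\big)_+\le\big(g_y(x)-e^{\xi-\gamma t}g_y(x_t)\big)_+ .$$
Integrating and applying Theorem 2 gives
$$\langle w(x)\,\delta_{\mathcal M}(x,x_t;\xi)\rangle\le\delta^*_{\epsilon+\gamma}(t;\xi-\gamma t).$$
By isotropy, the left side is the profile of $\mathcal M$ at distance $t$. The right side tends to $\delta^*_\epsilon(t;\xi)$ as $\gamma\to0$. ∎

### D. Proof of Corollary 1

Apply (2) to $f\propto e^{-\epsilon\phi}$ with $\xi=\epsilon\eta$, writing its right side as the corresponding expression for $\ell_o$. Divide by $\epsilon$ and let $\epsilon\to0$. Both normalising constants tend to 1, so for every $\eta$,
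$$\big\langle(\phi(x_t)-\phi(x)-\eta)_+\big\rangle\le\big\langle(d(o,x_t)-d(o,x)-\eta)_+\big\rangle .$$
Both increments have mean zero and lie in $[-t,t]$. On that interval, $\Psi$ is an affine function plus a non-negative mixture of the functions $(\,\cdot-\eta)_+$. ∎

### E. Proof of Proposition 1

Let $\mathcal M(x)$ have density proportional to $\exp(-\epsilon|d(x,y)-\pi/2|)$ on the sphere. This mechanism is isotropic and $\epsilon$-metric private. Take orthogonal unit vectors $q_1,q_2$, and consider the secrets $q_1,-q_1,q_2,-q_2$.

Suppose that $\mathcal M$ is a post-processing of $\mathcal L_\epsilon$ on these secrets. Then for every $S$, the vector $(\mathcal M(x)(S))_x\in\mathbb R^4$ lies in the convex cone generated by the vectors $(e^{-\epsilon d(x,o)})_x$ with $o\in\mathbb S^m$. This cone is closed, because its generators form a compact set of strictly positive vectors.

Let $S$ be a cap shrinking to $q_1$, and rescale. We obtain a non-zero positive measure $\rho$ with
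$$\int e^{-\epsilon d(\pm q_1,o)}\rho(do)=1,\qquad\int e^{-\epsilon d(\pm q_2,o)}\rho(do)=e^{\epsilon\pi/2}.$$
The triangle inequality gives $e^{-\epsilon d(q_2,o)}\le e^{\epsilon\pi/2}e^{-\epsilon d(\pm q_1,o)}$, and the two sides have the same integral. So for $\rho$-almost every $o$,
$$d(q_1,o)=d(-q_1,o)=d(q_2,o)+\pi/2 .$$
The first two distances sum to $\pi$, which forces $o=q_2$. The same argument forces $o=-q_2$, a contradiction. ∎

## Appendix B. Proofs omitted from Section V

### A. Proof of Theorem 3

We first show that antipodal secrets are the worst pair for $\mathcal L_\epsilon$. Writing $|\cdot|$ for uniform measure,
$$1-\delta^*_\epsilon(d(x,x');\xi)=\int_0^\infty\big|\{\ell_x>s\}\cap\{e^\xi\ell_{x'}>s\}\big|\,ds .$$
The two sets are caps whose measures $c_1,c_2$ do not depend on their centres. Their intersection has measure at least $(c_1+c_2-1)_+$, with equality when $x'=-x$. By Theorem 1 and Blackwell's theorem, the optimal RDP bound for the class is therefore the Rényi divergence of $\ell_x$ from $\ell_{-x}$.

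For uniform $y$, the latitude $z=\pi/2-d(x,y)$ has density proportional to $\cos^{p-2}z$. Define
$$J_q(s)=\int_{-\pi/2}^{\pi/2}e^{sz}\cos^qz\,dz,\qquad\Lambda_p(s)=\frac{J_{p-2}(s)}{J_{p-2}(0)}.$$
Then $\ell_{\pm x}=e^{\pm\epsilon z}/\Lambda_p(\epsilon)$, so the divergence is
$$\frac1{\alpha-1}\log\frac{\Lambda_p((2\alpha-1)\epsilon)}{\Lambda_p(\epsilon)} .$$

Multiply the identity $(\cos^pz)''=p(p-1)\cos^{p-2}z-p^2\cos^pz$ by $e^{sz}$ and integrate by parts twice. This gives $(s^2+p^2)J_p(s)=p(p-1)J_{p-2}(s)$, and so
$$\Lambda_p(s)=(1+s^2/p^2)\Lambda_{p+2}(s).$$
As $q\to\infty$ the latitude concentrates at zero, so $\Lambda_q(s)\to1$. We obtain the classical product
$$\Lambda_p(s)=\prod_{k\ge0}\left(1+\frac{s^2}{(p+2k)^2}\right).$$
The formula for $\tau^*_\alpha$ follows from $(2\alpha-1)^2=1+4\alpha(\alpha-1)$.

Since $\log(1+s)\le s$, the ratio $\tau_\alpha^*/\alpha$ is at most the series in (3). It converges to that series as $\alpha\downarrow1$, by dominated convergence. Finally,
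$$\sum_{k\ge0}\frac{4\epsilon^2}{(p+2k)^2+\epsilon^2}\le2\epsilon^2\sum_{k\ge0}\left(\frac1{p+2k-1}-\frac1{p+2k+1}\right)=\frac{2\epsilon^2}{p-1}.\qquad∎$$

### B. Proof of Theorem 4

By Theorem 1 it suffices to consider $\mathcal L_\epsilon$. Let $\Phi$ be the standard normal distribution function. Fix a geodesic $x_t$ and a set $S$ such that neither $S$ nor its complement is null. Put $q(t)=\mathcal L_\epsilon(x_t)(S)\in(0,1)$.

If $Y\sim\ell_{x_t}$, the unit direction $V$ from $x_t$ to $Y$ is uniform on the tangent sphere. With $V_1=V\cdot\dot x_t$, differentiation gives
$$q'(t)=\epsilon\,\mathbb E[\mathbf 1_S(Y)V_1].$$
Let $R$ be the norm of an independent standard Gaussian vector in $\mathbb R^m$. Then $RV_1$ is standard normal. Among events of probability $q(t)$, its integral is largest on an upper tail and smallest on a lower tail. Hence
$$|q'(t)|=\frac\epsilon{\chi_m}\big|\mathbb E[\mathbf 1_S(Y)RV_1]\big|\le\frac1\sigma\,\Phi'\big(\Phi^{-1}(q(t))\big). \tag{7}$$
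Thus $\Phi^{-1}\circ q$ is $(1/\sigma)$-Lipschitz. Writing $q(0)=\Phi(z)$, we get
$$q(0)-e^\xi q(t)\le\Phi(z)-e^\xi\Phi(z-t/\sigma).$$
The right side is the value achieved by a half-line for the Gaussian pair, so it is at most the Gaussian profile.

For sharpness, let $S$ be the set on which $V_1>0$ at $t=0$. Then $q(0)=1/2$, and (7) is an equality at $t=0$. So $\Phi^{-1}(q(t))=t/\sigma+o(t)$. If the theorem held with some $\sigma'>\sigma$, Blackwell's theorem and the Neyman-Pearson lemma would give $\Phi^{-1}(q(t))\le t/\sigma'$. This fails for small $t$. ∎

### C. Proof of Proposition 2

The last two inequalities follow from Theorem 3. For the first, let $A_p=I_{p/2}/I_{p/2-1}$. The standard Bessel recurrences give
$$\frac d{ds}\log\big(s^{-\nu}I_\nu(s)\big)=A_p(s)=\frac s{p+sA_{p+2}(s)} .$$
Applying the second equality with $p+2$ in place of $p$ shows that $A_{p+2}(s)\le s/p$. Hence $A_p(s)\ge s/(p+s^2/p)$, and
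$$\tau_\alpha^V=\frac1{\alpha-1}\int_\epsilon^{(2\alpha-1)\epsilon}A_p(s)\,ds\ge\frac{2\alpha\epsilon^2}{p+(2\alpha-1)^2\epsilon^2/p}.\qquad∎$$
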